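# How much data can be within reach?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation has a unique optimal latent representation if its distance to the decoder manifold is smaller than the reach of that manifold. We determine how much data can be certified in this way when the codimension $k$ is at most a small constant fraction of the ambient dimension $D$. For every probability distribution on $\mathbb R^D$ and every $r>0$, we construct a smooth decoder of *global* reach at least $r$ such that, for each $t\le1$, at most a fraction $e^{k-ct^2D}$ of the data lies at distance $tr$ or more. Here $c>0$ is a small absolute constant. The typical reconstruction error is thus $O(r\sqrt{k/D})$. For data uniform on a large cube we prove that this order is optimal, and so is the order $t^2D$ of the exponent for $t\le1/4$. In the same range of $k$, a periodic version of the construction gives non-overlapping curved tubes that fill all but an exponentially small fraction of space, whereas parallel straight tubes are limited by sphere packing.

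## 1 Decoders as packings

A decoder $f:\mathbb R^d\to\mathbb R^D$ spans a manifold $\mathcal M$, and its best possible encoder is the nearest point projection onto $\mathcal M$. This projection can have several values. Hauschultz et al. (2022) proposed to detect the problem by comparing the reconstruction error of an observation with the *reach* of $\mathcal M$. They regarded the global reach as too restrictive and introduced a larger quantity, the pointwise normal reach. Their CelebA model failed even this weaker test on almost all observations. Their regularizer improved the pass rate on smaller models, at some cost in reconstruction.

**But must most points be out of reach?** There is a geometric reason to expect so. If $\mathcal M$ has codimension $k=D-d$ and reach $r$, then its normal $k$-balls of radius $r$ are disjoint, and the certified observations are those covered by these balls. For data spread over a region much larger than $r$, certification is therefore a packing problem. Parallel flat sheets reduce it to sphere packing in $\mathbb R^k$, whose density decays exponentially in $k$. In codimension two, straight tubes cannot exceed density $\pi/\sqrt{12}$ in any ambient dimension, whether or not they are parallel (Bezdek and Kuperberg, 1990; Kusner, 2014).

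**In this paper** we show that curvature removes this obstruction when $k$ is at most a small constant times $D$. Any distribution can then be placed within the global reach of a decoder, up to an exponentially small fraction, with arbitrarily small reconstruction error on the certified part. A typical observation even passes the test with a factor of order $\sqrt{D/k}$ to spare. We prove that no decoder has a margin of larger order on data uniform on a large cube. The results concern mild compression, and they assert the existence of smooth decoders rather than of small networks.

## 2 Reach and coverage of data

We first state the main theorem. We then construct a periodic family of sheets, join finitely many of them into a decoder, and prove the matching lower bounds.

### 2.1 Defining coverage

All manifolds are smooth, have no boundary, and are closed subsets of Euclidean space. The reach of $\mathcal M$ is the supremum of the $r$ such that every point at distance less than $r$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

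**Theorem 2.1 (Federer, 1959, Theorem 4.18).** *Let $P_{N_{\mathbf p}}$ be the orthogonal projection onto the normal space at $\mathbf p$. Then*
$$
\operatorname{reach}(\mathcal M)=\inf_{\mathbf p\ne\mathbf q\in\mathcal M}R(\mathbf p,\mathbf q),\qquad R(\mathbf p,\mathbf q)=\frac{\|\mathbf q-\mathbf p\|^2}{2\|P_{N_{\mathbf p}}(\mathbf q-\mathbf p)\|}.
$$

Since $R(\mathbf p,\mathbf q)\ge\|\mathbf q-\mathbf p\|/2$, only pairs at distance less than $2r$ matter when proving that the reach is at least $r$.

The pointwise normal reach is $r_N(\mathbf p)=\inf_{\mathbf q}R(\mathbf p,\mathbf q)$, and its sampling estimator is at least as large. With the optimal encoder, a point within the global reach thus passes both versions of the pointwise test.

**Theorem 2.2.** *There is an absolute constant $c>0$ such that the following holds for all integers $1\le k<D$ and all $r>0$.*

1. *There is a manifold $\mathcal M\subset\mathbb R^D$ of codimension $k$ and reach at least $r$, periodic under a full-rank lattice, such that for every $t\in[0,1]$ the fraction of space at distance at least $tr$ from $\mathcal M$ is at most $e^{k-ct^2D}$.*

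2. *For every Borel probability measure $\mu$ on $\mathbb R^D$ there is a proper smooth embedding $f:\mathbb R^{D-k}\to\mathbb R^D$ whose image $\mathcal M$ has reach at least $r$ and satisfies*
$$
\mu\{\mathbf x:\operatorname{dist}(\mathbf x,\mathcal M)\ge tr\}\le e^{k-ct^2D}\qquad\text{for all }t\in[0,1].
$$

The bounds are informative only when $k<cD$. For $k\le cD/2$, the fraction outside the reach is at most $e^{-cD/2}$.

The idea is as follows. The zero set of a random wave in high dimension passes very close to a typical point, compared with its radius of curvature there. Its global reach is not controlled, because the derivative of the wave degenerates at rare places. At those places we fall back on a coarser wave, and ultimately on a flat sheet. Consecutive waves depend on different blocks of coordinates, so their derivatives cannot cancel while one replaces the other.

We write $\partial$ for derivatives and use operator norms. For a matrix $\mathbf A$ with $k$ rows, let $\sigma(\mathbf A)=\min_{\|u\|=1}\|\mathbf A^\top u\|$. This quantity is 1-Lipschitz in $\mathbf A$ and does not decrease when columns are added. The letter $C$ denotes absolute constants.

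### 2.2 A wave and a cutoff

The first ingredient must have bounds that do not depend on the dimension. We use three standard Gaussian facts.

- If centered Gaussian processes satisfy $\mathbb E(Z_a-Z_b)^2\le\mathbb E(Z'_a-Z'_b)^2$ for all $a,b$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$ (Sudakov–Fernique; see Adler and Taylor, 2007).
- If a bounded centered Gaussian process has variances at most $\nu$, then $\Pr(\sup Z>\mathbb E\sup Z+s)\le e^{-s^2/(2\nu)}$ (Borell–TIS; same reference).
- A standard Gaussian $k\times N$ matrix with $k\le N$ has $\sigma\le\sqrt N-\sqrt k-s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**Lemma 2.3.** *There is an absolute constant $A\ge1$ such that, for $k\le N/16$, some smooth $2\pi\mathbb Z^N$-periodic map $W:\mathbb R^N\to\mathbb R^k$ has the following properties. Call $w$ regular if $\sigma(\partial W(w))\ge1/2$ and $\|\partial W\|,\|\partial^2W\|\le A$ on the closed unit ball around $w$. Then the fraction of irregular points is at most $9e^{-N/32}$, and the average of $e^{N\|W\|^2/4}$ is at most $3\cdot2^{k/2}$.*

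*Proof.* Take independent standard Gaussian vectors $a_\xi,b_\xi\in\mathbb R^k$, and put
$$
\Xi(w)=2^{-N/2}\sum_{\xi\in\{\pm1\}^N}\big(a_\xi\cos\langle\xi,w\rangle+b_\xi\sin\langle\xi,w\rangle\big),\qquad W=\Xi/\sqrt N.
$$
The field is stationary. At each point, $\Xi$ is a standard Gaussian vector and $\partial\Xi$ is a standard Gaussian matrix. Hence $\mathbb Ee^{N\|W(w)\|^2/4}=2^{k/2}$ and $\Pr(\sigma(\partial W(w))<1/2)\le e^{-N/32}$.

For $q\in\{1,2\}$, consider the process
$$Z(w,u,v)=\langle u,\partial^q\Xi(w)[v,\dots,v]\rangle,$$
indexed by $\|w\|\le1$ and unit vectors $u,v$. With $\xi$ uniform on $\{\pm1\}^N$, its variance is $\mathbb E_\xi\langle\xi,v\rangle^{2q}\le3$. Its mean squared increments are
$$
\mathbb E_\xi\big\|u\langle\xi,v\rangle^qe^{i\langle\xi,w\rangle}-u'\langle\xi,v'\rangle^qe^{i\langle\xi,w'\rangle}\big\|^2\le C\big(\|u-u'\|^2+\|v-v'\|^2+\|w-w'\|^2\big).
$$
To obtain this bound, change one variable at a time and use Hölder's inequality with $\mathbb E_\xi\langle\xi,v\rangle^6\le15\|v\|^6$.

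Comparison with a Gaussian process that is linear in $(w,u,v)$ gives $\mathbb E\sup Z\le C\sqrt N$. For a suitable $A$, it follows that $\Pr(\sup Z>A\sqrt N)\le e^{-N}$. So each point is irregular with probability at most $3e^{-N/32}$.

By Fubini's theorem and Markov's inequality, each of the two claimed properties fails with probability at most $1/3$. Some realization has both. ∎

The second ingredient is the regularization of Lasry and Lions (1986). For a bounded 1-Lipschitz function $h$ on $\mathbb R^N$ and $\lambda>0$, the function
$$
\tilde h(w)=\sup_{w'}\inf_{w''}\Big(h(w'')+\frac{\|w''-w'\|^2}{2\lambda}-\frac{\|w'-w\|^2}{\lambda}\Big)
$$
is 1-Lipschitz, satisfies $|\tilde h-h|\le\lambda/2$, and has a $2/\lambda$-Lipschitz gradient.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

**Lemma 2.4.** *There is an absolute constant $B\ge1$ such that every nonempty closed set $S\subset\mathbb R^N$ and every $s>0$ admit a smooth function $\phi:\mathbb R^N\to[0,1]$ with these properties. It equals $1$ where $\operatorname{dist}(\cdot,S)\le s$, and its support lies in $\{\operatorname{dist}(\cdot,S)<2s\}$. It satisfies $\|\partial\phi\|\le B/s$ and $\|\partial^2\phi\|\le B/s^2$, and it is invariant under every translation that preserves $S$.*

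*Proof.* Rescale to $s=1$. Regularize $h=\min(\operatorname{dist}(\cdot,S),3)$ with $\lambda=1/10$, and convolve with a smooth probability density supported in the centered ball of radius $1/20$. The result $\bar h$ satisfies $|\bar h-h|\le1/10$, $\|\partial\bar h\|\le1$ and $\|\partial^2\bar h\|\le20$. Take $\phi=\psi(2(\bar h-1.1))$. ∎

### 2.3 Passing from one scale to the next

Fix an absolute integer $K\ge72AB$. Until the end of Section 2.5, assume $k\le c_0D$ for a sufficiently small absolute constant $c_0$, and let $N=\lfloor(D-k-1)/2\rfloor$. We can then assume that $N\ge D/4$ and $k\le N/(8K^6)$. Because $k\ge1$, we can also assume that $N$ exceeds any fixed absolute constant.

We work in dimension $k+1+2N$. If one coordinate is left over, we apply the construction to the marginal of $\mu$ and multiply the resulting manifold by $\mathbb R$. This changes neither reach nor distances. Write
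$$
\mathbf x=(y,z,w_0,w_1)\in\mathbb R^k\times\mathbb R\times\mathbb R^N\times\mathbb R^N,
$$
and let $[j]$ denote $j\bmod2$.

**The waves.** Set
$$
L=K^N,\qquad n=7N,\qquad\ell_j=K^{N-j},
$$
so that $\ell_0=L$ and $\ell_n=L^{-6}$. For $y\in\Omega=(-\pi/2,\pi/2)^k$ and $1\le j\le n$, define
$$
G_0=(\tan y_1,\dots,\tan y_k),\qquad G_j=\ell_{j-1}\,W(w_{[j]}/\ell_{j-1}).
$$
All the waves $G_1,\dots,G_n$ are $2\pi L$-periodic in each coordinate.

For $b\in\{0,1\}$, let $S_b$ be the set of $w\in\mathbb R^N$ such that, for all $1\le j\le n$ with $[j]=b$, the point $w/\ell_{j-1}$ is regular and $\|W(w/\ell_{j-1})\|\le K^{-3}$. These sets are closed and periodic. Define the *core* by
$$
\|G_0(y)\|\le\ell_2,\qquad w_0\in S_0,\qquad w_1\in S_1.
$$
If $y_i$ is uniform, then $\Pr(|\tan y_i|>s)\le1/s$. Lemma 2.3 and a union bound show that the fraction of points outside the core is at most
$$
\frac{k^{3/2}}{\ell_2}+n\Big(9e^{-N/32}+3\cdot2^{k/2}e^{-N/(4K^6)}\Big)\le e^{-c_1N},\qquad c_1=\frac1{8K^6}.\tag{1}
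$$
In particular, $S_0$ and $S_1$ are nonempty.

Suppose $1\le j\le n$ and $\operatorname{dist}(w_{[j]},S_{[j]})\le s\le16\ell_j$. Then $w_{[j]}/\ell_{j-1}$ is within $16/K$ of a regular point, and we obtain
$$
\|G_j\|\le\ell_{j+2}+As,\qquad\|\partial G_j\|\le A,\qquad\|\partial^2G_j\|\le\frac A{\ell_{j-1}},\qquad\sigma(\partial G_j)\ge\frac14.\tag{2}
$$

**The cutoffs.** Let $\phi_b[s]$ be the function of $w_b$ that Lemma 2.4 assigns to $S_b$ and $s$. Fix $T\in[1,\infty]$. For $1\le m\le2n$, put $\psi_m(s)=\psi(s-4n+2m)$ and
$$
\alpha_m(y)=\psi_m\big(4n(\|G_0(y)\|/\ell_2-1)\big),\qquad\beta_m(z)=\psi_m(|z|-T).
$$
We make two exceptions: $\alpha_1\equiv1$, and all $\beta_m\equiv1$ if $T=\infty$. For $m\ge2$, the function $\alpha_m$ equals $1$ where $\|G_0\|\le\ell_2$, and its support lies in $\{\|G_0\|\le2\ell_2\}$. Each $\beta_m$ equals $1$ for $|z|\le T$ and vanishes for $|z|\ge T+4n$.

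For $1\le j\le n$, define
$$
\begin{aligned}
\chi_j&=\phi_{[j]}[4\ell_j]\cdot\phi_{[j-1]}[\ell_{j-1}]\cdot\alpha_{2j-1}\,\beta_{2j-1},\\
\theta_j&=\phi_{[j]}[2\ell_j]\cdot\phi_{[j-1]}[8\ell_{j+1}]\cdot\alpha_{2j}\,\beta_{2j}.
\end{aligned}
$$
The sequence $\chi_1,\theta_1,\chi_2,\theta_2,\dots,\chi_n,\theta_n$ is *nested*: each function equals $1$ on a neighborhood of the support of the next. Indeed, the radius in each $w$-block decreases by a factor of at least two at every step, and the sequences $\alpha_m$ and $\beta_m$ are nested by definition.

**The sheet.** On $\{y\in\Omega\}$, define
$$
F=G_0+\sum_{j=1}^n\big(\chi_jG_j-\theta_jG_{j-1}\big),\qquad\Sigma_T=F^{-1}(0).\tag{3}
$$
The function $\chi_j$ switches on $G_j$, after which $\theta_j$ switches off $G_{j-1}$.

**Lemma 2.5.** *The derivative of $F$ with respect to $(y,w_0,w_1)$ has $\sigma\ge1/8$ everywhere. The sheet $\Sigma_T$ lies in the convex set $\mathcal C=\{\max_i|y_i|\le\arctan L\}$, and $\|\partial^2F\|\le CL^6$ on $\mathcal C$.*

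*Proof.* Fix a point and take the last cutoff whose support contains it. Near the point, all earlier cutoffs equal $1$ and all later ones vanish. The sum in (3) telescopes, leaving three cases.

*Case 1: no support contains the point.* Then $F=G_0$ nearby, and $\sigma(\partial_yF)\ge1$.

*Case 2: the last cutoff is $\chi_j$.* Then $F=G_{j-1}+\chi_jG_j$ nearby, and (2) gives $\|G_j\|\le9A\ell_j$. If $j=1$, the second term does not depend on $y$, so $\sigma(\partial_yF)\ge1$. If $j\ge2$, differentiate in the block $w_{[j-1]}$, on which $G_j$ does not depend:
$$
\partial_{w_{[j-1]}}F=\partial G_{j-1}+G_j\otimes\partial_{w_{[j-1]}}\chi_j.
$$
The first term has $\sigma\ge1/4$ by (2). The second has norm at most $9A\ell_jB/\ell_{j-1}=9AB/K\le1/8$.

*Case 3: the last cutoff is $\theta_j$.* Then $F=G_j+(1-\theta_j)G_{j-1}$ nearby, and $\|G_{j-1}\|\le17A\ell_{j+1}$. For $j\ge2$ this bound follows from (2) with $s=16\ell_{j+1}$. For $j=1$ it follows from the support of $\alpha_2$. Now differentiate in the block $w_{[j]}$, on which $G_{j-1}$ does not depend:
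$$
\partial_{w_{[j]}}F=\partial G_j-G_{j-1}\otimes\partial_{w_{[j]}}\theta_j.
$$
The first term has $\sigma\ge1/4$. The second has norm at most $17A\ell_{j+1}B/(2\ell_j)\le1/8$. This proves the first claim.

Next consider a zero of $F$. If it lies in the support of $\theta_1$, then $\|G_0\|\le2\ell_2$. Otherwise $G_0=-\chi_1G_1$, so $\|G_0\|\le9A\ell_1$. Both bounds are at most $L$, which gives $\Sigma_T\subset\mathcal C$.

On $\mathcal C$ we have $\|\partial G_0\|\le2L^2$ and $\|\partial^2G_0\|\le4L^3$. This settles the second derivative in Case 1. Since $\ell_2\ge1$, it also gives $\|\partial\alpha_m\|\le CnL^2$ and $\|\partial^2\alpha_m\|\le Cn^2L^4$. The first two derivatives of $\beta_m$ are bounded by $C$.

In Cases 2 and 3, write $F=P+\gamma Q$ with $\gamma=\chi_j$ or $\gamma=1-\theta_j$. Put $E=\ell_j^{-1}+nL^2$. At the point considered,
$$
\|\partial\gamma\|\le CE,\quad\|\partial^2\gamma\|\le CE^2,\quad\|Q\|\le C\ell_j,\quad\|\partial^2P\|+\|\partial^2Q\|\le CL^6.
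$$
We have $L^{-6}\le\ell_j\le L$ and $n^2\le CL$, so $E\le CL^6$ and
$$
\|Q\|\,\|\partial^2\gamma\|\le C(\ell_j^{-1}+n^2L^5)\le CL^6.
$$
Finally, $\|\partial Q\|\le A$ unless $Q=G_0$. In that case $j=1$, so $\|\partial Q\|\le2L^2$ and $E\le CnL^2$. In either case $\|\partial\gamma\|\,\|\partial Q\|\le CL^6$, and the product rule completes the proof. ∎

**Lemma 2.6.** *For a sufficiently large absolute constant $C_1$, the manifold*
$$
\mathcal M_T=\bigcup_{v\in\pi\mathbb Z^k}\big(\Sigma_T+(v,0,0,0)\big)
$$
*has codimension $k$ and reach at least $r_0=\ell_n/C_1$.*

*Proof.* By Lemma 2.5, $\Sigma_T$ is a regular level set, and it is closed in the ambient space. For $\mathbf p,\mathbf q\in\Sigma_T$, Taylor's theorem on the convex set $\mathcal C$ gives
$$
\tfrac18\|P_{N_{\mathbf p}}(\mathbf q-\mathbf p)\|\le\|\partial F(\mathbf p)(\mathbf q-\mathbf p)\|\le CL^6\|\mathbf q-\mathbf p\|^2.
$$
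Thus $R(\mathbf p,\mathbf q)\ge r_0$. Distinct translates of $\Sigma_T$ are at distance at least $2\arctan(1/L)\ge1/L\ge2r_0$. Theorem 2.1 now gives the claim. ∎

### 2.4 Is a typical point within reach?

The manifold $\mathcal M_\infty$ is periodic. Define its normalized error by
$$\Delta(\mathbf x)=\min\big(\operatorname{dist}(\mathbf x,\mathcal M_\infty)/r_0,\,1\big).$$

**Lemma 2.7.** *For an absolute constant $c_2>0$, the average of $e^{c_2N\Delta^2}$ over a fundamental domain is at most $3\cdot2^{k/2}+1$.*

*Proof.* Let $\mathbf x$ lie in the core, and write $w=w_{[n]}$. If we move this block by at most $\ell_n$ and keep the other coordinates fixed, then $\theta_n$ stays equal to $1$. All the cutoffs then equal $1$, so $F=G_n$ throughout this ball. By (2), $\sigma(\partial G_n)\ge1/4$ there.

Let $^+$ denote the pseudoinverse, and solve
$$
\omega'(s)=-\big(\partial G_n(\omega(s))\big)^+G_n(w),\qquad\omega(0)=w.
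$$
The speed is at most $4\|G_n(w)\|\le4\ell_{n+2}<\ell_n$, so the solution stays in the ball for $0\le s\le1$. It satisfies $G_n(\omega(s))=(1-s)G_n(w)$, and hence reaches the sheet at time $1$. Therefore, on the core,
$$
\Delta(\mathbf x)\le\frac{4\|G_n(w)\|}{r_0}=4KC_1\,\|W(w/\ell_{n-1})\|.
$$
Choose $c_2=\min\{c_1,(8KC_1)^{-2}\}$. By Lemma 2.3, the core contributes at most $3\cdot2^{k/2}$ to the average. By (1), its complement contributes at most $e^{c_2N}e^{-c_1N}\le1$. ∎

### 2.5 From sheets to a decoder

*Proof of Theorem 2.2.* Set $c=\min(c_0,c_2/8)$. If $k>c_0D$, the claimed bounds exceed $1$, and we may use $2r\mathbb Z^k\times\mathbb R^{D-k}$ in part 1 and a linear subspace in part 2. So assume $k\le c_0D$. By dilating both space and $\mu$, we may also assume $r=r_0$.

It suffices to show that the normalized error $\Delta_{\mathcal M}=\min(\operatorname{dist}(\cdot,\mathcal M)/r_0,1)$ satisfies
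$$
\mathbb E\,e^{c_2N\Delta_{\mathcal M}^2}\le3\cdot2^{k/2}+2.\tag{4}
$$
The right side is at most $e^{2k}$, so Jensen's inequality gives $\mathbb Ee^{c_2N\Delta_{\mathcal M}^2/2}\le e^k$. Markov's inequality and $N\ge D/4$ then give the stated tail bound. Part 1 follows at once from Lemmas 2.6 and 2.7. We turn to part 2.

*Choosing a window.* Average over translations of $\mathcal M_\infty$ in a fundamental domain. By Fubini's theorem and Lemma 2.7, after translating coordinates we have
$$\int e^{c_2N\Delta^2}\,d\mu\le3\cdot2^{k/2}+1.$$
Choose $\Lambda>0$ so that $\mu\{\|\mathbf x\|>\Lambda\}\le e^{-c_2N}$. Since $r_0\le1$, any manifold that contains $\mathcal M_\infty\cap\{\|\mathbf x\|\le\Lambda+1\}$ satisfies (4).

Put $T=\Lambda+1$ and $T'=T+4n$. Choose a finite grid $V=\pi\{-J,\dots,J\}^k$ that indexes all sheets meeting the ball of radius $\Lambda+1$. The sheet $\Sigma_T$ agrees with $\Sigma_\infty$ for $|z|\le T$, and with the flat sheet $\{y=0\}$ for $|z|\ge T'$.

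*Joining the sheets.* Order $V$ so that consecutive points are grid neighbors, for example in reflected lexicographic order. Fix a smooth planar U-shaped curve $U$, consisting of two parallel rays at distance $\pi$ and a compact arc that joins them within the strip they bound. It has positive reach.

Let $\Gamma$ be the curve in $(y,z)$-space that runs alternately up and down the vertical lines over the points of $V$. It passes from each line to the next by a copy of the arc of $U$ placed in $|z|\ge T'+2$, and its two ends continue to infinity. In $\Gamma\times\mathbb R^{2N}$, replace each flat piece
$$\{v\}\times[-T',T']\times\mathbb R^{2N}$$
by the corresponding translate of $\Sigma_T\cap\{|z|\le T'\}$. The result $\mathcal M$ is a smooth manifold, closed in the ambient space, and it satisfies (4).

*The reach.* The turns at either end lie over pairwise disjoint grid edges, which are at distance at least $\pi$ from each other and from any unused vertex. Any two points of $\Gamma$ at distance less than $1$ therefore lie on a common copy of $U$. Increasing the absolute constant $C_1$ in Lemma 2.6 if necessary, we get $\operatorname{reach}(\Gamma\times\mathbb R^{2N})\ge r_0$.

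Take two points of $\mathcal M$ at distance less than $2r_0\le1$. Either both have $|z|<T'+2$, where $\mathcal M$ is a union of sheets of $\mathcal M_T$, or both have $|z|>T'$, where $\mathcal M$ agrees with $\Gamma\times\mathbb R^{2N}$. In both cases $R\ge r_0$. Hence $\operatorname{reach}(\mathcal M)\ge r_0$.

*The parametrization.* Define $\Pi:\mathcal M\to\Gamma$ by sending a point of the replaced piece over $v$ to $(v,z)$, and by forgetting $(w_0,w_1)$ elsewhere. This map is a submersion, because Lemma 2.5 does not use the derivative in $z$. It is invariant under the lattice $(2\pi L\mathbb Z)^{2N}$, and it is proper on the quotient by this lattice.

Lift the unit tangent field of $\Gamma$ to $\mathcal M$, orthogonally to the fibers of $\Pi$. Properness on the quotient makes the lifted field complete. Its flow identifies $\mathcal M$ with the product of $\mathbb R$ and any one fiber. A fiber in the flat part is $\mathbb R^{2N}$, so we obtain a diffeomorphism $f:\mathbb R^{1+2N}\to\mathcal M$. It is a proper embedding because $\mathcal M$ is closed. ∎

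### 2.6 Can the bound be improved?

Theorem 2.2 has two quantitative features: the typical error $r\sqrt{k/D}$ and the exponent $t^2D$. One volume comparison shows that both have the right order.

**Theorem 2.8.** *Let $\mathcal M\subset\mathbb R^D$ have codimension $1\le k<D$ and reach at least $r$. Let $\mu$ be uniform on a cube of side $2Dr/\eta$, where $0<\eta\le1/2$. Then*
$$
\begin{aligned}
\mu\{\operatorname{dist}(\cdot,\mathcal M)<tr\}&\le\eta+\big(3t\sqrt{D/k}\big)^k&&\text{for }t>0,\\
\mu\{\operatorname{dist}(\cdot,\mathcal M)\ge tr\}&\ge\tfrac14e^{-4t^2D}&&\text{for }0<t\le\tfrac14.
\end{aligned}
$$

*Proof.* Rescale to $r=1$, call the cube $Q$, and write $P(t)=\mu\{\operatorname{dist}(\cdot,\mathcal M)<t\}$. Let $Q^-$ consist of the points of $Q$ at distance at least $1$ from its boundary. Then $\mu(Q\setminus Q^-)\le\eta$.

Fix $0<t<s\le1/2$. Let $\mathcal E\subset\mathcal M$ be the set of projections of those points of $Q^-$ that are at distance less than $t$ from $\mathcal M$. Consider the points $\mathbf p+\rho u$, where $\mathbf p\in\mathcal E$, $u$ is a unit normal at $\mathbf p$, and $0\le\rho<s$. They lie in $Q$, because $t+s<1$. Since the reach is at least $1$, each has distance $\rho$ from $\mathcal M$ and unique nearest point $\mathbf p$ (Federer, 1959, Theorem 4.8).

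The volume element in these coordinates is
$$
\rho^{k-1}\prod_{i=1}^{D-k}\big(1-\rho\kappa_i(\mathbf p,u)\big),
$$
where the principal curvatures satisfy $|\kappa_i|\le1$. Let $V_1$ and $V_2$ be the $\mu$-measures of the parts with $\rho<t$ and $t\le\rho<s$. Then
$$
V_1\ge P(t)-\eta,\qquad V_2\le1-P(t),\qquad V_1+V_2\le1.
$$

The sum $h=\sum_i\kappa_i$ is odd in $u$. Consequently,
$$
\Phi(\rho)=\frac1{\operatorname{vol}Q}\int_{\mathcal E}\int e^{-\rho h}\,du\,d\mathbf p=\frac1{\operatorname{vol}Q}\int_{\mathcal E}\int\cosh(\rho h)\,du\,d\mathbf p
$$
is nondecreasing for $\rho\ge0$. Using $e^{-a-a^2}\le1-a\le e^{-a}$ for $|a|\le1/2$, we obtain
$$V_1\le\Phi(t)\,\frac{t^k}k,\qquad V_2\ge e^{-Ds^2}\Phi(t)\,\frac{s^k-t^k}k.$$
Hence
$$
V_2\ge e^{-Ds^2}\big((s/t)^k-1\big)V_1.\tag{5}
$$

Together with $V_1+V_2\le1$, this gives $V_1\le e^{Ds^2}(t/s)^k$. Choose $s=\frac12\sqrt{k/D}$. Since $2e^{1/4}<3$, the first claim follows for $t<s$. It is trivial for $t\ge s$.

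For the second claim, choose $s=2t$ in (5). Then $1-P(t)\ge e^{-4t^2D}(P(t)-\eta)$. Rearranging and using $\eta\le1/2$ gives $1-P(t)\ge e^{-4t^2D}/4$. ∎

## 3 Examples

### 3.1 The optimal margin

Let $k\le cD/2$, and let the data be uniform on a cube of side at least $8Dr$. By Theorem 2.8, every decoder manifold of reach at least $r$ leaves at least half of the data at distance $\frac1{12}r\sqrt{k/D}$ or more. By Theorem 2.2, some such decoder places more than half within distance $r\sqrt{2k/(cD)}$. The optimal median error is therefore
$$
\Theta\big(r\sqrt{k/D}\big).
$$
For $\sqrt{2k/(cD)}\le t\le1/4$, the optimal fraction at distance $tr$ or more is $e^{-\Theta(t^2D)}$. All implied constants are absolute.

### 3.2 Noise and finite datasets

For standard Gaussian data, every affine decoder of codimension $k$ has mean squared error at least $k$. If $k\le cD/2$, Theorem 2.2 gives a decoder that reconstructs all but a fraction $e^{-cD/2}$ of this pure noise to any prescribed accuracy $r$. All of these observations lie within its global reach.

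Next take any $m$ observations with $k+\log(2m)\le cD$, and apply the theorem to their empirical distribution. For any prescribed $r$, some decoder of reach at least $r$ then has error less than
$$
r\sqrt{\frac{k+\log(2m)}{cD}}
$$
on *every* observation, regardless of their diameter or spacing.

### 3.3 Tube packings

For $k\le cD/2$, part 1 of Theorem 2.2 gives an embedded tube of density at least $1-e^{-cD/2}$. Parallel straight tubes of the same codimension have density at most $2^{-(0.599+o(1))k}$ as $k\to\infty$ (Kabatiansky and Levenshtein, 1978).

For $k=2$ and all sufficiently large $D$, curved tubes thus exceed the bound $\pi/\sqrt{12}$ that holds for all straight ones. For $k=1$, parallel hyperplanes already fill space, but their median distance to a point is half their reach. The theorem reduces this ratio to the optimal order $D^{-1/2}$.

## 4 Related work

The question comes from Hauschultz et al. (2022), who measured and regularized the fraction of observations within reach. Kvalheim and Sontag (2023) construct autoencoders that are accurate outside a set of small measure, and bound the worst-case error in terms of the reach of the *data* manifold. Fefferman et al. (2019) fit a manifold of controlled reach to noisy samples from another such manifold. Theorem 2.2 makes no assumption on the data.

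The closest results on density are those of Bezdek and Kuperberg (1990) and Kusner (2014) for straight tubes. Kiani et al. (2024) construct curves of controlled reach that visit very many orthants of a cube, with the aim of proving hardness of learning. We know of no earlier construction, in any codimension $k\ge2$, of embedded tubes of constant radius whose density tends to one.

Several parts of the proof have antecedents. Adding oscillations on decreasing scales goes back to Nash (1954). Controlling a zero set through a lower bound on the derivative of its defining map is the principle of quantitative transversality (Donaldson, 1996), where the constants are allowed to depend on the dimension. Gromov (2022) obtains immersions with dimension-free curvature bounds from high-dimensional geometry, and Adler et al. (2018) study the reach of Gaussian embeddings. Lemma 2.3 is a routine Gaussian estimate, Lemma 2.4 is a consequence of Lasry and Lions (1986), and Theorem 2.8 uses the volume element of Weyl (1939). The new step is the alternation between coordinate blocks in (3). It turns waves that are well behaved at most points into a manifold whose reach is controlled everywhere, with no dimension-dependent loss.

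## 5 Discussion

When the codimension is a sufficiently small fraction of $D$, the global reach can certify almost all data, and this does not put a floor under the error of the certified observations. The same result limits what a passed test can tell us. Our decoder depends on the distribution only through a translation and a window, and it certifies pure noise. In this regime, small error together with certified uniqueness is no evidence that the model has found structure in the data.

The constant $c$ is very small and has not been optimized. The construction does not cover strong compression, such as the CelebA model of Hauschultz et al. (2022), and it gives no efficient network or training procedure. The largest ratio $k/D$ at which tube density can tend to one remains open.

Our lower bound on the tail stops at a quarter of the reach. At the full reach no such bound holds for $k=1$, because of parallel hyperplanes. For $k\ge2$, we do not know whether the uncovered fraction can decay faster than exponentially in $D$.
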